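# PAC-Bayesian Theory for Transductive Learning on Adaptive Full Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Transductive bounds assume that the full sample is fixed before the training set is drawn from it. We ask what remains true when each new example may depend on which earlier ones were chosen for labeling. For one classifier, we give the exact answer: the worst-case tail of the generalization gap is that of the two-sample Kolmogorov–Smirnov statistic. For Gibbs classifiers, the bound of Bégin et al. [2014] keeps its divergence and its KL term, but its logarithmic term must grow. The optimal coefficient of ln m, which is 1/2 for a fixed full sample, becomes 3/2 under selection sampling, and 1 under reservoir sampling with an adaptive stopping time.

## 1 INTRODUCTION

In the transductive setting of Vapnik [1998], an expert labels m examples drawn without replacement from a full sample Z of size N. The PAC-Bayesian bounds of Derbeko et al. [2004] and Bégin et al. [2014] allow any dependence among the examples of Z. They do require Z to be independent of the draw. This fails when examples are labeled as they arrive and their source can tell which ones were inspected, as may happen in auditing or spam filtering. The number of training errors is then no longer hypergeometric.

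In this paper, we determine what this feedback costs. We first solve the problem exactly for one classifier, which yields a general PAC-Bayesian theorem. We then show that the divergence $\mathcal D^\star_\beta$ of Bégin et al., including its finite-population correction, remains valid, and we find the optimal logarithmic term. That term depends on the sampling algorithm, although the two standard algorithms produce identically distributed sets of indices. Our bounds also improve those of Ben-Eliezer and Yogev [2020] on adversarial sampling, dividing the leading term of the squared deviation by $4/(1-m/N)$.

### 1.1 Fixed versus Adaptive Full Samples

An *environment* produces examples $(x_1,y_1),\dots,(x_N,y_N)$, which form Z. Each example may depend on all the earlier moves of the sampler. We consider two samplers, both of which output a uniformly random set S of m indices.

- **Selection sampling** [Fan et al., 1962]. A word $\sigma\in\{0,1\}^N$ is drawn uniformly among those with m ones, and $S=\{t:\sigma_t=1\}$. The bit $\sigma_t$ is revealed after example t is produced.
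- **Reservoir sampling** [Vitter, 1985]. Start from $S_m=\{1,\dots,m\}$. Each index $t>m$ is accepted with probability $m/t$, and then evicts a uniformly chosen member of $S_{t-1}$. The resulting set $S_t$ is revealed. We write $Z_t$ for the first t examples.

We condition on the private randomness of the environment. The loss $\ell_t(h)=I[h(x_t)\ne y_t]$ of a classifier h is then a function of the sampler's moves before time t. We call such losses *predictable*.

The risks $R_S(h)$, $R_U(h)$ and $R_Z(h)$ are the mean losses on S, on its complement U, and on Z. The risks of the Gibbs classifier $G_Q$ are their averages over $h\sim Q$. The class $\mathcal H$ and the prior P are fixed in advance, a requirement relaxed in Section 2.5. Throughout,
$$u=N-m,\qquad \beta=m/N,\qquad v=mu/N .$$

### 1.2 PAC-Bayesian Theory for a Fixed Full Sample

Let H be the binary entropy and kl the binary Kullback–Leibler divergence. Call $(q,p)$ *feasible* if both q and $\frac{p-\beta q}{1-\beta}$ lie in $[0,1]$. On feasible pairs, define the convex function
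$$\mathcal D^\star_\beta(q,p)=\mathrm{kl}(q,p)+\tfrac{1-\beta}{\beta}\,\mathrm{kl}\Big(\tfrac{p-\beta q}{1-\beta},p\Big)\;\ge\;\frac{2(q-p)^2}{1-\beta}.\tag{1}$$
The inequality follows from Pinsker's.

**Theorem 1** (Bégin et al. [2014]). *For any fixed Z, any $20\le m\le N-20$, any prior P and any $\delta\in(0,1]$, with probability at least $1-\delta$,*
$$\forall Q:\quad m\,\mathcal D^\star_\beta\big(R_S(G_Q),R_Z(G_Q)\big)\le \mathrm{KL}(Q\|P)+\ln\frac{3\ln(m)\sqrt v}{\delta}.$$

With $k=mq$ and $K=Np$, not necessarily integers, the divergence can also be written
$$m\mathcal D^\star_\beta(q,p)=NH(\beta)-KH\big(\tfrac kK\big)-(N-K)H\big(\tfrac{m-k}{N-K}\big).\tag{2}$$
For $\theta,\theta'\in(0,1)$, consider the following affine function of $(q,p)$:
$$\Lambda_{\theta,\theta'}(q,p)=k\ln\tfrac{\theta}{\beta}+(K-k)\ln\tfrac{1-\theta}{1-\beta}+(m-k)\ln\tfrac{\theta'}{\beta}+(u-K+k)\ln\tfrac{1-\theta'}{1-\beta}.$$
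It is the log-likelihood ratio for selecting errors at rate θ and other examples at rate θ′, against the common rate β. By Equation (2),
$$m\mathcal D^\star_\beta(q,p)-\Lambda_{\theta,\theta'}(q,p)=K\,\mathrm{kl}\big(\tfrac kK,\theta\big)+(N-K)\,\mathrm{kl}\big(\tfrac{m-k}{N-K},\theta'\big)\ge0.\tag{3}$$

We will use the change of measure inequality $\mathbf E_Q f\le \mathrm{KL}(Q\|P)+\ln\mathbf E_Pe^f$ [Donsker and Varadhan, 1975]. We also need estimates of $\alpha(i,n)=\binom ni e^{-nH(i/n)}$, with $\alpha(0,0)=1$.

**Lemma 2.** *For integers $0<i<n$,*
$$2\pi\,\tfrac{i(n-i)}n\le\alpha(i,n)^{-2}\le8\,\tfrac{i(n-i)}n .$$
*For $0\le i\le n$ and $s=\min(i,n-i)$, we have $1+2s\le\alpha(i,n)^{-2}\le1+8s$.*

*Proof.* The first statement is classical [MacWilliams and Sloane, 1977, Chapter 10, Lemma 7]. The second follows from $s/2\le i(n-i)/n\le s$ when $s\ge1$, and from $\alpha=1$ when $s=0$. □

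## 2 ADAPTIVE TRANSDUCTIVE PAC-BAYESIAN THEORY

### 2.1 Exact Worst Case and General Theorem

Let π be a uniformly random word of length N with m ones, and let $A_K=\pi_1+\dots+\pi_K$ for $0\le K\le N$. If h makes K errors on a fixed full sample, its number of training errors is distributed as $A_K$. The next theorem shows that adaptivity is worth exactly the right to choose K after seeing π.

**Theorem 3.** *Under selection sampling, for any classifier h and any set $\mathcal R$ of pairs of integers,*
$$\max_{\text{environments}}\Pr\Big(\big(mR_S(h),NR_Z(h)\big)\in\mathcal R\Big)=\Pr\big(\exists K:\ (A_K,K)\in\mathcal R\big).$$

*Proof.* Fix an environment and rearrange σ into a word π. First list the bits $\sigma_t$ with $\ell_t(h)=1$, by increasing t. Then list those with $\ell_t(h)=0$, by decreasing t.

The word σ can be recovered from π. Indeed, $\sigma_1,\dots,\sigma_{t-1}$ determine $\ell_t(h)$. The bit $\sigma_t$ is then the leftmost unread bit of π if $\ell_t(h)=1$, and the rightmost unread bit otherwise. Hence $\sigma\mapsto\pi$ is a bijection of the words with m ones, and π is uniform. By construction,
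$$mR_S(h)=A_K\quad\text{for }K=NR_Z(h).\tag{4}$$
This proves the upper bound.

For equality, the environment chooses labels that make h err until the first $K\ge0$ with $(\sigma_1+\dots+\sigma_K,K)\in\mathcal R$. It makes h correct afterwards. □

**Corollary 4.** *Under selection sampling, the following hold for any classifier h.*

*a) The largest possible value of $\Pr(R_U(h)-R_S(h)\ge\epsilon)$ is $\Pr(D^+_{u,m}\ge\epsilon)$, where $D^+_{u,m}$ is the one-sided two-sample Kolmogorov–Smirnov statistic under the null hypothesis.*

*b) For $N=2m$ and $\epsilon=r/m$ with $r\in\{0,\dots,m\}$, this value is $\binom{2m}{m+r}/\binom{2m}{m}$. For fixed β and $\epsilon=\lambda/\sqrt v$ with $\lambda>0$, it tends to $e^{-2\lambda^2}$ as $m\to\infty$.*

*c) Fix $\delta\in(0,1)$, and let $\mathcal R=\{(k,K):\Pr(A_K\le k)\le\delta\}$ be the failure region of the exact hypergeometric bound. For $N=2m$, its worst-case probability tends to 1 as $m\to\infty$.*

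*Proof.* The statistic $D^+_{u,m}$ is distributed as $\max_K\big[\frac{K-A_K}{u}-\frac{A_K}{m}\big]$, which gives (a). The formulas in (b) are those of Gnedenko and Korolyuk [1951] and Smirnov [1939].

For (c), the process $(K-2A_K)/\sqrt N$, at $K=\lfloor pN\rfloor$, converges to a Brownian bridge $\mathbb B(p)$. By the law of the iterated logarithm, $\mathbb B(p)/\sqrt{p(1-p)}$ is almost surely unbounded above on the rationals of $(0,1)$. So, for a large enough finite set of rationals, its maximum exceeds $\Phi^{-1}(1-\delta)+1$ with probability as close to 1 as we like. Here Φ is the standard normal distribution function. At each of these finitely many points, such a deviation puts $(A_K,K)$ in $\mathcal R$ for large m, by the central limit theorem. □

For fixed full samples, the worst-case limit corresponding to (b) is $1-\Phi(2\lambda)$. A gap exceeded with probability 5% on a fixed sample can thus be exceeded with probability about 26% on an adaptive one.

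The same rearrangement gives the counterpart of the general theorem of Bégin et al. Their constant is $\max_K\mathbf E\,e^{m\mathcal D(A_K/m,K/N)}$. It suffices to exchange the maximum and the expectation.

**Theorem 5.** *Under selection sampling, for any environment, any prior P, any $\delta\in(0,1]$ and any convex function $\mathcal D$ on feasible pairs, with probability at least $1-\delta$,*
$$\forall Q:\quad m\,\mathcal D\big(R_S(G_Q),R_Z(G_Q)\big)\le\mathrm{KL}(Q\|P)+\ln\frac{\mathcal A_{\mathcal D}(m,N)}\delta,$$
*where $\mathcal A_{\mathcal D}(m,N)=\mathbf E\max_K e^{m\mathcal D(A_K/m,\,K/N)}$.*

*Proof.* Equation (4) gives $\mathbf E\,e^{m\mathcal D(R_S(h),R_Z(h))}\le\mathcal A_{\mathcal D}(m,N)$ for every h. Average over $h\sim P$ and apply Markov's inequality. Conclude by change of measure and Jensen's inequality. □

The constant is computable in polynomial time, since each tail probability of the maximum is obtained by counting lattice paths that avoid a set. We now turn to closed forms.

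### 2.2 An Explicit Bound for Selection Sampling

We approximate $m\mathcal D^\star_\beta$ by finitely many of its affine minorants, using the following grid.

**Lemma 6.** *Let $m,u>0$, $\beta=\frac m{m+u}$ and $v=\frac{mu}{m+u}$. There is a finite set $\Gamma\subset(0,1)$, containing β, with the following properties.*

*a) For all reals $i\in[0,m]$ and $j\in[0,u]$ with $i+j>0$, some $\theta\in\Gamma$ between β and $\frac i{i+j}$ satisfies $(i+j)\,\mathrm{kl}(\frac i{i+j},\theta)\le\frac12$.*

*b) For all $y\in[1,1/\beta]$,*
$$|\Gamma\cap[\beta,y\beta]|\le1+\sqrt v\,(2+\ln y),\qquad|\Gamma\cap(0,\beta]|\le1+\sqrt v\,\big(2+\ln\tfrac1{1-\beta}\big).$$

*Proof.* For $x\ge\beta$, let $\phi(x)=\int_\beta^x\frac{\sqrt m\,ds}{s\sqrt{1-s}}$. Put in Γ the points of $[\beta,1)$ at which φ is an integer.

Suppose $x=\frac i{i+j}\ge\beta$, and pick $\theta\in\Gamma\cap[\beta,x]$ with $\phi(x)-\phi(\theta)\le1$. We have $i+j\le m/x$, and $\phi(x)-\phi(s)\ge\frac{\sqrt m\,(x-s)}{x\sqrt{1-s}}$ for $s<x$. Therefore
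$$(i+j)\,\mathrm{kl}(x,\theta)\le\int_\theta^x\frac{m(x-s)}{x\,s(1-s)}\,ds\le\int_\theta^x\phi'(s)\big(\phi(x)-\phi(s)\big)\,ds\le\tfrac12 .$$
The identity $\frac1{s\sqrt{1-s}}=\frac{\sqrt{1-s}}s+\frac1{\sqrt{1-s}}$ gives $\phi(y\beta)\le\sqrt v\,(\ln y+2)$, hence the first count. The points below β are obtained by exchanging m with u, i with j, and s with $1-s$. □

**Theorem 7.** *Let $2\le m\le N-2$, and define*
$$t_{\rm sel}(m,N)=57\,(3+\ln m)\,v^{3/2}.$$
*Under selection sampling, for any environment, any prior P and any $\delta\in(0,1]$, with probability at least $1-\delta$, the following hold for all Q.*

*a) For every $r\in[\frac1m,1-\frac1m]$ between $R_S(G_Q)$ and $R_Z(G_Q)$, endpoints included,*
$$m\,\mathcal D^\star_\beta\big(R_S(G_Q),r\big)\le\mathrm{KL}(Q\|P)+\ln\frac{t_{\rm sel}(m,N)}\delta .$$

*b)* $\displaystyle|R_Z(G_Q)-R_S(G_Q)|\le\sqrt{\tfrac{1-\beta}{2m}\Big[\mathrm{KL}(Q\|P)+\ln\tfrac{t_{\rm sel}(m,N)}\delta\Big]}+\tfrac1m .$

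*Proof.* Let $\Gamma_-=\Gamma\cap(0,\beta]$ and $\Gamma_+=\Gamma\cap[\beta,m\beta]$, and let $\Theta=(\Gamma_-\times\Gamma_+)\cup(\Gamma_+\times\Gamma_-)$. We have $v\ge1$ and $\frac1{1-\beta}\le m$, and one of $\frac1\beta,\frac1{1-\beta}$ is at most 2. Lemma 6 thus gives
$$|\Theta|\le2v(3+\ln2)(3+\ln m).$$

Suppose for a moment that the $\sigma_t$ are independent Bernoulli(β) variables, with the losses extended arbitrarily to the new histories. Let $\theta_t=\theta$ if $\ell_t(h)=1$, and $\theta_t=\theta'$ otherwise. By predictability, the product
$$\prod_{t\le N}\Big(\frac{\theta_t}\beta\Big)^{\sigma_t}\Big(\frac{1-\theta_t}{1-\beta}\Big)^{1-\sigma_t}$$
has mean 1. The event $\sum_t\sigma_t=m$ has probability $\alpha(m,N)$, and conditioning on it gives selection sampling. Hence, under selection sampling,
$$\mathbf E\,e^{\Lambda_{\theta,\theta'}(R_S(h),R_Z(h))}\le1/\alpha(m,N)\le\sqrt{8v}.$$

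Sum over Θ, average over $h\sim P$, and apply Markov's inequality and change of measure. As Λ is affine, with probability at least $1-\delta$, for all Q and all $(\theta,\theta')\in\Theta$,
$$\Lambda_{\theta,\theta'}\big(R_S(G_Q),R_Z(G_Q)\big)\le\mathrm{KL}(Q\|P)+\ln\frac{|\Theta|\sqrt{8v}}\delta.\tag{5}$$

Let $q=R_S(G_Q)\le r\le R_Z(G_Q)$. The pair $(q,r)$ is feasible, because $(q,q)$ and $(q,R_Z(G_Q))$ are. Its two rates in Equation (3) satisfy
$$\tfrac{\beta q}r\le\beta\le\tfrac{\beta(1-q)}{1-r}\le m\beta .$$
By Lemma 6, some $(\theta,\theta')\in\Gamma_-\times\Gamma_+$ gives $m\mathcal D^\star_\beta(q,r)\le\Lambda_{\theta,\theta'}(q,r)+1$. The function $\Lambda_{\theta,\theta'}(q,\cdot)$ has slope $N\ln\frac{1-\theta}{1-\theta'}\ge0$. Bound (a) now follows from Equation (5) and $2e\sqrt8\,(3+\ln2)<57$. The case $R_Z(G_Q)\le r\le q$ is symmetric.

For (b), we may assume that the gap exceeds $1/m$. Apply (a) and Equation (1) at the point of $[\frac1m,1-\frac1m]$ nearest to $R_Z(G_Q)$. □

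Like Theorem 1, this bound stays finite as $N\to\infty$ with m fixed.

### 2.3 A Smaller Exponent for Reservoir Sampling

A reservoir does not reveal which examples will be kept until the end. We show that this saves a factor of order $\sqrt m$, even if the environment also decides when to stop.

For a predictable sequence $\ell_t\in\{0,1\}$, let $K_n=\sum_{t\le n}\ell_t$ and $k_n=\sum_{t\in S_n}\ell_t$. Write $(n)_j=n(n-1)\cdots(n-j+1)$. For $n\ge m$ and $\theta\in(0,1)$, define
$$W_n(\theta)=\sum_{j=0}^m\binom{k_n}j\frac{(n)_j}{(m)_j}\,\theta^j(1-\theta)^{K_n-j}.\tag{6}$$

**Lemma 8.** *Under reservoir sampling, $W_n(\theta)$ is a nonnegative supermartingale with $W_m(\theta)=1$.*

*Proof.* The initial value follows from $k_m=K_m$. At step $n+1$, any j given members of $S_n$ all stay with probability $1-\frac j{n+1}$. The new index enters while $j-1$ given members stay with probability $\frac{m-j+1}{n+1}$.

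Let $Y_n(j)=\binom{k_n}j(n)_j/(m)_j$ and $Y_n(-1)=0$. Counting j-subsets of the errors in the reservoir, we get
$$\mathbf E\big[Y_{n+1}(j)\mid S_m,\dots,S_n\big]=Y_n(j)+\ell_{n+1}Y_n(j-1).$$
If $\ell_{n+1}=0$, the conditional mean of $W_{n+1}$ is therefore $W_n$. If $\ell_{n+1}=1$, it is at most $(1-\theta)W_n+\theta W_n$. □

The next lemma shows that one well-chosen term of Equation (6) captures the whole divergence. Let Γ′ be the grid of Lemma 6 with N in place of u. Since $N\ge m$,
$$|\Gamma'|\le1+\sqrt m\,\big(4+2\ln2+\ln\tfrac Nm\big)\le\sqrt m\,\big(7+\ln\tfrac Nm\big).\tag{7}$$

**Lemma 9.** *If $m<n\le N$ and $k_n/m\ge K_n/n$, then*
$$e^{m\mathcal D^\star_{m/n}(k_n/m,\,K_n/n)}\le48\sqrt m\,\max_{\theta\in\Gamma'}W_n(\theta).$$

*Proof.* In this proof, u, β and v refer to the size n. Write $K=K_n$, and assume $K>0$, the other case being trivial. Form the table
$$a=k_n,\qquad b=K-a,\qquad c=m-a,\qquad d=u-b.$$
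The hypothesis says that $ad\ge bc$. Denote the hypergeometric probability of a table by
$$\mathrm{hyp}(a,b,c,d)=\binom{a+b}a\binom{c+d}c\Big/\binom{a+b+c+d}{a+c}.$$
By Equation (2),
$$e^{m\mathcal D^\star_\beta(a/m,K/n)}=\frac F{\mathrm{hyp}(a,b,c,d)},\qquad\text{where }F=\frac{\alpha(a,a+b)\,\alpha(c,c+d)}{\alpha(m,n)}.$$

*Choice of the term.* Let $x=\lfloor bc/d\rfloor$, or $x=0$ if $d=0$. Then $x\le a$ and $xd\le bc\le(x+1)d$. Put $j=a-x$, and choose $\theta\in\Gamma'$ with $K\,\mathrm{kl}(j/K,\theta)\le\frac12$. The j-th term of Equation (6) gives
$$W_n(\theta)\ge e^{-1/2}\alpha(j,K)\frac{(a)_j(n)_j}{(K)_j(m)_j}=e^{-1/2}\alpha(j,K)\frac{\mathrm{hyp}(x,b,c,d)}{\mathrm{hyp}(a,b,c,d)}.$$
As $\sqrt{832e}<48$, it remains to prove
$$\Big(\frac F{\alpha(j,K)\,\mathrm{hyp}(x,b,c,d)}\Big)^2\le832\,m.\tag{8}$$

*The reduced table is a mode.* The two neighbors of $(x,b,c,d)$ with the same margins have relative probabilities $\frac{bc}{(x+1)(d+1)}\le1$ and $\frac{xd}{(b+1)(c+1)}\le1$. By log-concavity, this table is a mode of its hypergeometric law.

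The variance V of that law is at most the mean of each cell. These means differ from x, b, c, d by $(bc-xd)/(n-j)\le1$. So $V\le1+\rho$, where $\rho=\min(x,b,c,d)$.

The largest atom M of an integer-valued variable satisfies $M^{-2}\le1+12V$. To see this, add an independent uniform variable on $(-\frac12,\frac12)$, and recall that a density bounded by M has variance at least $1/(12M^2)$. Thus
$$\mathrm{hyp}(x,b,c,d)^{-2}\le13+12\rho .$$

*Comparison of the cells.* Let $s=\min(a,b)$, $s'=\min(c,d)$ and $\mu=\min(j,K-j)$, so that $\mu\le\min(a,x+b)$. We claim that
$$v\mu\le2ms\qquad\text{and}\qquad v\rho\le2ss'.$$
For the first claim, use $v\le\min(m,u)$. It gives $v\mu\le ma$. It also gives $v\mu\le ux+mb\le2mb$, because $ux=bx+dx\le ba+bc=mb$.

For the second, $u\rho\le bs'+d\min(x,b)\le2bs'$. Multiply by β, and note that $\beta b\le\min(\beta K,b)\le s$.

By Lemma 2 and $1+8\mu\le9m$, the left side of Equation (8) is at most
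$$\frac{8v(1+8\mu)(13+12\rho)}{(1+2s)(1+2s')}\le\frac{8m\,(13+208s+216ss')}{(1+2s)(1+2s')}\le832\,m.\qquad\square$$

**Theorem 10.** *Let $1\le m<N$, and define*
$$t_{\rm res}(m,N)=96\,m\,\big(7+\ln\tfrac Nm\big).$$
*Under reservoir sampling, for any environment, any prior P and any $\delta\in(0,1]$, with probability at least $1-\delta$, the following hold for all $n\in\{m+1,\dots,N\}$ and all Q.*

*a)* $\displaystyle m\,\mathcal D^\star_{m/n}\big(R_{S_n}(G_Q),R_{Z_n}(G_Q)\big)\le\mathrm{KL}(Q\|P)+\ln\tfrac{t_{\rm res}(m,N)}\delta .$

*b)* $\displaystyle|R_{Z_n}(G_Q)-R_{S_n}(G_Q)|\le\sqrt{\tfrac{1-m/n}{2m}\Big[\mathrm{KL}(Q\|P)+\ln\tfrac{t_{\rm res}(m,N)}\delta\Big]} .$

*Proof.* Sum $W_n(\theta)$ over $\theta\in\Gamma'$ and over the two sequences $\ell_t(h)$ and $1-\ell_t(h)$. Then average over $h\sim P$. By Lemma 8, the result is a nonnegative supermartingale starting at $2|\Gamma'|$. By Ville's inequality, it never exceeds $2|\Gamma'|/\delta$, with probability at least $1-\delta$.

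For each h and n, Lemma 9 applies to one of the two sequences, and both have the same divergence. So, on that event, for every n,
$$\mathop{\mathbf E}_{h\sim P}e^{m\mathcal D^\star_{m/n}(R_{S_n}(h),R_{Z_n}(h))}\le\frac{96\sqrt m\,|\Gamma'|}\delta .$$
Equation (7), change of measure and Jensen's inequality give (a). Equation (1) gives (b). □

### 2.4 Relation with Previous Works

Sampling against an adaptive stream was studied by Ben-Eliezer and Yogev [2020]. For reservoir sampling and a finite class, they bound all gaps by
$$\sqrt{\tfrac2m\ln\tfrac{2|\mathcal H|}\delta}.\tag{9}$$
Their martingale, $\frac nmk_n-K_n$, is the derivative of $W_n(\theta)$ at $\theta=0$. With a uniform prior, Theorem 10(b) replaces their factor 2 by $(1-\beta)/2$, at the cost of the term $\ln t_{\rm res}$. Bound (a) also gives fast rates when the training risk is small.

For instance, take $m=1000$, $N=2000$, $\ln|\mathcal H|=50$ and $\delta=0.05$. Equation (9) gives 0.328, while Theorems 10(b) and 7(b) give 0.129 and 0.132. For a fixed full sample, Theorem 1 and Equation (1) give 0.122.

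Alon et al. [2021] obtain, for both samplers, gaps of order $\sqrt{(d+\ln(1/\delta))/m}$, where d is the Littlestone dimension. Their complexity measure can be smaller than ours, but their bounds hold up to unspecified constants.

The transductive bounds of Tang and Liu [2023] and Yang [2026] fix the population before sampling. So do the confidence statements of Waudby-Smith and Ramdas [2020] and Shekhar and Ramdas [2026].

For $N=2m$, the game of Corollary 4(a) is card guessing with feedback. Strategies maximizing the expected score were analyzed by Blackwell and Hodges [1957] and Diaconis and Graham [1981]. We are not aware of an earlier statement of Theorem 3.

The outer steps of our upper bounds are standard. They use grids of affine bounds [Catoni, 2007], and change of measure for martingales and supermartingales [Seldin et al., 2012; Chugg et al., 2023].

### 2.5 Sequential Priors and Majority Votes

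The prior cannot depend on an entire adaptive full sample, since the last input may encode S. It can, however, learn sequentially. This is useful even when Z is fixed, because it gives data-dependent priors without holding out any labeled example.

Consider any randomized rule that predicts $y_t$ from $x_1,\dots,x_t$ and from the sampler's moves and the labels revealed before time t. Given the realized history, its predictions have a law $\widehat P$ on labelings of Z. Theorems 5, 7 and 10 then hold for all distributions Q on labelings, with $\mathrm{KL}(Q\|\widehat P)$. Indeed, take h to be the random seed of the rule, whose losses are predictable. Reweighting the seed by $dQ/d\widehat P$, evaluated at the labeling it produces, preserves both risks and the divergence.

The bound of Lacasse et al. [2006] on the majority vote $B_Q$ is deterministic, so it applies as in Bégin et al. If one of our theorems gives $R_Z(G_Q)\le r<\frac12$, then
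$$R_Z(B_Q)\le1-\frac{(1-2r)^2}{1-2d_Q^Z}.$$
Here $d_Q^Z$ is the expected disagreement on Z of two classifiers drawn independently from Q.

## 3 STUDY OF TIGHTNESS

First let Z be fixed, and let $\mathcal H$ realize all its labelings. Suppose that P makes independent errors at rate p, and that Q makes independent errors at rate q on S and $\frac{p-\beta q}{1-\beta}$ on U. Then $\mathrm{KL}(Q\|P)=m\mathcal D^\star_\beta(q,p)$. So the divergence in our bounds cannot be improved.

Next, let P be uniform on the labelings that are correct on exactly m examples, and let Q select the one that is correct on S. Then
$$m\mathcal D^\star_\beta-\mathrm{KL}(Q\|P)=-\ln\alpha(m,N)\ge\tfrac12\ln(2\pi v).$$
So the coefficient 1/2 in Theorem 1 is optimal. We now prove the same for the coefficients 3/2 and 1.

In both constructions, $x_t$ encodes t and the sampler's earlier moves, and $y_t=1$. Every predictable loss sequence is then that of a classifier. We index classifiers by binary words. If two words define the same classifier, merging them can only decrease the KL term.

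### 3.1 Selection Sampling

**Theorem 11.** *For $N=2m$, there are an environment, a finite class and a prior such that, under selection sampling and with probability $1-O(1/\ln m)$, some Q satisfies $R_Z(G_Q)=\frac12+o(1)$ and*
$$m\,\mathcal D^\star_{1/2}\big(R_S(G_Q),R_Z(G_Q)\big)\ge\mathrm{KL}(Q\|P)+\tfrac32\ln m-3\ln\ln m-O(1).$$

In particular, the inequality of Theorem 1 can fail with probability tending to 1 on adaptive full samples.

Each classifier will compare σ with a private word of nearly the same weight, which gains $\frac12\ln m$. We analyze this phase by the time reversal behind the output theorem for queues of Burke [1956]. The classifier then uses its two observed rates of wrong guesses, each measurable to precision $m^{-1/2}$, to guess the last bits of σ. This gains a further $\ln m$.

*Proof.* Let m be large, and set
$$\eta=1/\ln m,\qquad L=\lfloor\log_2(\eta^2m/81)\rfloor,\qquad n=N-L.$$
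The square $[\eta,2\eta]^2$ contains $2^L$ points at mutual sup-distance at least $9/\sqrt m$. Index them as $\varepsilon(w)$, for $w\in\{0,1\}^L$.

*The prior.* Let P be uniform on the words $B\in\{0,1\}^n$ whose weight lies between $m-L$ and m. For these words,
$$P(B)\ge\frac{\sqrt n}{(L+1)\,2^n}.\tag{10}$$
Classifier $h_B$ makes a guess $g_t$ of $\sigma_t$, and has loss $1-g_t$. For $t\le n$,
$$g_t=I\Big[\sum_{i\le t}B_i>\sum_{i<t}\sigma_i\Big].$$
At time n, for each $i\in\{0,1\}$, it computes the fraction $\hat\varepsilon_i$ of wrong guesses among the times with $g_t=i$. Its last L guesses form the word $\hat w$ for which $\varepsilon(\hat w)$ is nearest to $(\hat\varepsilon_0,\hat\varepsilon_1)$ in sup-distance. Ties and empty cases are settled arbitrarily.

*A backward process.* Given σ, let w be its last L bits, and let $(\varepsilon_0,\varepsilon_1)=\varepsilon(w)$. Define $\kappa(j\mid i)=\varepsilon_i$ for $j\ne i$, and $\kappa(i\mid i)=1-\varepsilon_i$. Generate a word B backwards from $D_n=0$, by setting, for $t=n,\dots,1$,
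$$g'_t=I[D_t+\sigma_t\ge1],\qquad B_t\sim\kappa(\cdot\mid g'_t),\qquad D_{t-1}=D_t+\sigma_t-B_t .$$
Let ν be the law of B. Call t a *flip* if $B_t\ne g'_t$.

Suppose that $D_0=0$. Then B lies in the support of P, and $D_t=\sum_{i\le t}(B_i-\sigma_i)$. It follows that $g'_t=g_t$ for all $t\le n$.

If $g_t=1$, both $D_{t-1}$ and $D_t$ are nonnegative. If $g_t=0$, both are nonpositive. With $D^+=\max(D,0)$, we obtain
$$\sum_{t\le n:\,g_t=1}(B_t-\sigma_t)=\sum_{t\le n}\big(D_t^+-D_{t-1}^+\big)=0 .$$
The sum over the times with $g_t=0$ also vanishes, since the total does. So, for each value of the guess, there are as many flips as wrong guesses. In particular,
$$\nu(B)=\prod_{t\le n}\kappa(\sigma_t\mid g_t)\qquad\text{whenever }D_0=0.\tag{11}$$

*The process usually ends at zero.* Draw σ and then B. Use independent uniform variables $U_t$ on $[0,1]$, with a flip when $U_t\le\varepsilon_{g'_t}$. Let $\xi_s$ count the $t\le s$ with $U_t\le2\eta$, and let $\zeta_s$ count the $t\le s$ with $\sigma_t=0$. These two counts are independent.

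Suppose that $D_0>0$, and let s be the least index with $D_s=0$. For $1\le t\le s$, we have $D_t+\sigma_t=D_{t-1}+B_t\ge1$, so $g'_t=1$. Thus $D_0$ equals the number of flips up to s minus $\zeta_s$, which forces $\xi_s>\zeta_s$. The case $D_0<0$ is symmetric.

Sampling without replacement is dominated in convex order by sampling with replacement [Hoeffding, 1963], so $\mathbf E\,2^{-\zeta_s}\le(3/4)^s$. Since $I[\xi>\zeta]\le(2^\xi-1)2^{-\zeta}$,
$$\Pr(D_0\ne0)\le2\sum_{s\ge1}\big(\tfrac34\big)^s\big((1+2\eta)^s-1\big)=O(\eta).$$

*The last guesses are usually right.* Given σ, the sum
$$M_i=\sum_{t:\,g'_t=i}\big(I[B_t\ne i]-\varepsilon_i\big)$$
is a martingale sum in reverse time, with variance at most $2\eta n$. Let G be the event that $D_0=0$ and $|M_0|,|M_1|\le\sqrt n$. Chebyshev's inequality gives $\Pr(G^c)=O(\eta)$. By Markov's inequality, $\nu(G)\ge\frac12$ with probability $1-O(\eta)$ over σ.

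On G, there are $o(n)$ flips and B has weight $n/2+O(L)$. Each value of the guess therefore occurs $n/2+o(n)$ times. Hence $R_Z(h_B)=\frac12+o(1)$ and $|\hat\varepsilon_i-\varepsilon_i|\le4/\sqrt m$. The latter implies $\hat w=w$.

*The posterior.* When $\nu(G)\ge\frac12$, take $Q=\nu(\cdot\mid G)$. For B in G, Equations (10) and (11) give
$$e^{\Lambda_{\varepsilon_0,1-\varepsilon_1}(R_S(h_B),R_Z(h_B))}=\prod_{t\le N}2\kappa(\sigma_t\mid g_t)\ge2^N\nu(B)(1-2\eta)^L\ge\frac{Q(B)}{P(B)}\cdot\frac{\sqrt n\,2^L(1-2\eta)^L}{2(L+1)} .$$
The logarithm of the last fraction is $\frac32\ln m-3\ln\ln m-O(1)$. Take logarithms, average over Q, and apply Equation (3). □

### 3.2 Reservoir Sampling

**Theorem 12.** *For $N=4m$, there are an environment, a finite class and a prior such that, under reservoir sampling and with probability $1-o(1)$, some $n\le N$ and some Q satisfy*
$$m\,\mathcal D^\star_{m/n}\big(R_{S_n}(G_Q),R_{Z_n}(G_Q)\big)\ge\mathrm{KL}(Q\|P)+\ln m-2\ln\ln m-\ln4 .$$

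*Proof.* Under P, let $B_1,\dots,B_N$ be independent Bernoulli(1/4) variables. Classifier $h_B$ errs at time t if $B_t=1$, or if B vanishes on $S_s$ for some $m\le s<t$.

*A lucky time exists.* For $\tau\in(2m,3m]$, let $r_\tau$ be the least integer such that
$$\rho_\tau=\prod_{t=\tau+1}^{\tau+r_\tau}\Big(1-\frac mt\Big)\le\frac{\ln^2m}m .$$
For $2m<t\le4m$, each factor lies in $[\frac12,\frac34]$. So, for large m, we have $r_\tau\le4\ln m$ and $\rho_\tau\ge\frac{\ln^2m}{2m}$.

Call τ *lucky* if an index $i^*\le m$ is evicted at time τ, and the next $r_\tau$ indices are all rejected. Let $O_t=|S_t\cap\{1,\dots,m\}|$. This count is nonincreasing, and $O_{3m}$ is hypergeometric with mean $m/3$. Hence $O_{3m}\ge m/4$ with probability $1-o(1)$.

Given the history before τ, the probability that τ is lucky is $\rho_\tau O_{\tau-1}/\tau$. When $O_{\tau-1}\ge m/4$, this is at least $\frac{\ln^2m}{24m}$. We can test at least $m/(5\ln m)$ times τ whose windows $[\tau,\tau+r_\tau]$ are disjoint. One of them is therefore lucky with probability $1-o(1)$.

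*The posterior.* Take a lucky τ, and let $n=\tau+r_\tau$. Let Q be the product law under which:

- B vanishes on $S_\tau$, and $B_{i^*}=1$;
- the other bits up to τ have mean $\frac\tau{4(\tau-m)}$;
- the later bits have mean 1/4.

For $y\ge m$, let $\psi(y)=yH(m/y)$. Its derivative $\ln\frac y{y-m}$ is positive and decreasing. Equations (1) and (2) give
$$\mathrm{KL}(Q\|P)\le m\mathcal D^\star_{m/\tau}\big(0,\tfrac14\big)+\ln4=\psi(\tau)-\psi\big(\tfrac{3\tau}4\big)+\ln4 .$$

The index $i^*$ belongs to every reservoir before time τ. So, under Q, the losses equal $B_t$ up to time τ, and equal 1 afterwards. Thus $R_{S_n}(G_Q)=0$, and the expected number of correct predictions on $Z_n$ is at most $3\tau/4$. By Equation (2), the left side of the claimed inequality is at least $\psi(n)-\psi(3\tau/4)$. Finally,
$$\psi(n)-\psi(\tau)\ge\sum_{t=\tau+1}^n\ln\frac t{t-m}=\ln\frac1{\rho_\tau}\ge\ln m-2\ln\ln m.\qquad\square$$

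Table 1 summarizes the results.

| Full sample and sampler | Optimal logarithmic term | Upper bound | Lower bound |
|---|---|---|---|
| Fixed | $\frac12\ln m$ | Bégin et al. [2014] | Start of Section 3 |
| Adaptive, reservoir, any stopping time | $\ln m$ | Theorem 10 | Theorem 12 |
| Adaptive, selection | $\frac32\ln m$ | Theorem 7 | Theorem 11 |

Table 1: The term that must be added to $\mathrm{KL}(Q\|P)$ to bound $m\mathcal D^\star$, up to $O(\ln\ln m)$, at fixed confidence. Here $N=2m$ in the first and last rows, and $N=4m$ in the second.

## 4 CONCLUSION

We have shown that transductive PAC-Bayesian guarantees do not require the full sample to be independent of the choice of the training set. It is enough that each example be produced before the sampler acts on it. For one classifier, the exact cost is to replace a hypergeometric tail by the hitting probability of a random lattice path. For Gibbs classifiers, only the logarithmic term changes, and it grows more slowly for reservoir sampling than for selection sampling.

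Two questions remain open. Our lower bound for reservoir sampling uses the freedom to stop, so for a prescribed stopping time we only know that the optimal coefficient lies between 1/2 and 1. Also, both adaptive lower bounds use posteriors whose KL term is of order m, and smaller logarithmic terms may be possible when it is much smaller.
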